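# A Short Proof of the Spreading Metrics Theorem via Fixed Shells

Claude

*Autonomous unpublished manuscript*

## Abstract

Even, Naor, Rao and Schieber considered graph minimization problems that obey a divide-and-conquer recurrence and have a spreading metric computable in polynomial time, with capacities and cost scalers at least one. They proved that every such problem can be approximated within a factor of $O(\min\{\log\tau\log\log\tau,\ \log k\log\log k\})$, where $\tau$ is the volume of the metric and $k$ is the number of terminals.

We give a short proof of this theorem, for directed and undirected graphs and for edge and vertex cuts. The divide step splits the radii between two distant vertices into shells of prescribed widths, and takes the cut that minimizes its capacity times a prescribed weight. The analysis compares this cut with two of the shells. It needs no estimate on the growth of balls, and one potential argument gives both terms of the minimum.

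## 1 Introduction

A spreading metric assigns lengths to the edges or vertices of a graph so that every unsolved subproblem contains two distant vertices, while the total volume (capacity times length) is at most the optimal cost. Even, Naor, Rao and Schieber [ENRS00] showed how such a metric can guide a divide-and-conquer algorithm. Their theorem applies to linear arrangement, interval graph completion, directed feedback sets and several other problems.

The usual way to prove results of this kind is region growing. One follows the volume of a ball as its radius increases, shows that it cannot grow quickly at every radius, and cuts where the growth is slow.

In this paper the radius is chosen from the cut capacities alone. We divide the radii between two distant vertices into shells. The $j$-th shell from the middle, in either direction, has width proportional to $1/j$ and weight $2^j$. We take the cut of least weighted capacity.

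Suppose that this cut lies in shell $j$. By minimality, a middle shell holds about $2^j$ units of volume and the next shell outward holds about $1/j$ units, at the least, where the unit is determined by the cost of the cut. These two shells lie on opposite sides of the cut. However the remaining work is split between the sides, one of the two shells pays for it.

### 1.1 Results

We prove the main theorem of [ENRS00] under its original hypotheses, which are restated in Section 2. The algorithm is deterministic and runs in polynomial time. Its solution costs at most

$$8J\left(1+\tfrac12+\cdots+\tfrac1J\right)\tau,\qquad\text{where } J=O(\log\min\{k,\tau\}).$$

The approximation factor is that of [ENRS00]; the contribution is the proof. It consists of one inequality for a single cut (Theorem 2) and a telescoping sum (Lemma 4), and it uses no external result.

### 1.2 Comparison to prior work

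Region growing was developed by Leighton and Rao [LR88] and by Garg, Vazirani and Yannakakis [GVY93]. We use their basic observation that the capacities of concentric cuts, integrated over the radius, are bounded by the volume. Seymour [Se95] introduced the idea of allowing a more expensive cut when the recursion makes more progress. Our proof also rests on this idea.

The proof in [ENRS00] extends Seymour's. It defines the volume of a ball with fractional boundary edges, and selects the lighter end of a distant pair, reversing the graph if necessary. It then discretizes the radius and applies the mean value theorem to a double logarithm of the volume. Two inductions follow, one for $\tau$ and one for $k$. The second requires artificial volume to be placed at the terminals.

The simplest later treatments of Seymour's argument that we know are the following two.

- Bringmann, Fischer, Haeupler and Latypov [BFHL25, Section 2.1] treat directed graphs with a single diameter bound. They bound the distance over which the volume of a ball doubles, add these distances in a harmonic series, and charge the cuts to a logarithmic potential.
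- Anand [An26, Section 2.2] proves Seymour's cut lemma by two nested pigeonhole arguments, one for the volume of a ball and one for its logarithm.

The harmonic series and the form of our potential have their counterparts in [BFHL25]. Annuli fixed in advance are used in [An26] and in the randomized decomposition of Li [Li25].

Like [ENRS00], the two treatments above track the volume of a growing ball and need a lower bound on its initial value. Our proof has no such function, so it needs no growth estimate, initial volume or choice of a lighter side. To our knowledge, two of its ingredients are new. One is the weighted minimum rule with its two-shell analysis. The other is to measure a subproblem by the number of cuts that the algorithm will eventually make inside it, which lets one analysis serve for both $k$ and $\tau$.

For undirected graphs the doubly logarithmic factor can be removed by other methods [Ba04, FRT04]. Those results do not cover the general directed case of the theorem.

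Section 2 states the paradigm and the theorem. Section 3 analyzes one cut, and Section 4 adds up the cuts.

## 2 The paradigm and the theorem

An instance consists of a graph $G=(V,E)$, directed or undirected, and an auxiliary graph $H$ on the same vertices. The *terminals* are the vertices that are not isolated in $H$, and $k$ is their number. For $U\subseteq V$, we write $G_U$ and $H_U$ for the induced subgraphs. We call $U$ *non-trivial* if $H_U$ has an edge. For directed graphs, "connected" and "component" always refer to strong connectivity.

We treat the edge and vertex versions together. The *elements* of $U$ are the edges of $G_U$ in the edge version, and the vertices of $U$ in the vertex version. Each element $e$ has a capacity $c(e)\ge1$, and $c(F)$ is the total capacity of a set $F$ of elements. Each non-trivial $U$ has a cost scaler $\mathsf{scaler}(H_U)\ge1$. The paradigm of [ENRS00] makes two assumptions.

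**Divide and conquer.** A trivial subproblem is solved at cost zero. Let $U$ be non-trivial, and let $F$ be a set of its elements. Solutions for the components of $G_U-F$ can be combined, in polynomial time, into a solution for $U$ at an additional cost of at most $\mathsf{scaler}(H_U)\,c(F)$.

**Spreading metric.** Rational lengths $\ell(e)\ge0$ can be computed in polynomial time with the two properties below. The length of a path is the sum of the lengths of its elements, and $\mathsf{vol}(U)$ is the sum of $c(e)\ell(e)$ over the elements of $U$.

- *Lower bound:* $\tau=\mathsf{vol}(V)$ is at most the optimal cost.
- *Diameter guarantee:* every non-trivial $U$ contains distinct vertices $u,v$, joined by a path in $H_U$, such that the distance from $u$ to $v$ is at least $\mathsf{scaler}(H_U)$.

Logarithms are to base 2, and each logarithm inside an $O(\cdot)$ is read as at least 1. Put $h_J=1+\frac12+\cdots+\frac1J$.

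**Theorem 1:** Consider a problem that satisfies the paradigm, in either version. Let $J$ be the least positive integer such that

$$2^J\ge k\qquad\text{or}\qquad 2^J-1>8Jh_J\tau. \tag{1}$$

A deterministic polynomial time algorithm finds a solution of cost at most $8Jh_J\tau$. In particular, its approximation factor is $O(\min\{\log\tau\log\log\tau,\ \log k\log\log k\})$.

**Remarks:**

1. The diameter guarantee may refer to distances in $G$ or in $G_U$. We use distances in $G_U$, which are at least as large.
2. If the guarantee holds only with $\alpha\cdot\mathsf{scaler}(H_U)$, divide all lengths by $\alpha$. The cost bound then holds with $\tau/\alpha$ in place of $\tau$, since its proof does not use the lower bound property.
3. The rebalancing of decomposition trees in [ENRS00] is a separate step performed after the theorem, and we do not revisit it.

## 3 Partitioning by fixed shells

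Fix an integer $J\ge1$ and write $h=h_J$. Let $G_U$ be connected, and let $u,v\in U$ be distinct. Let $d(x)$ be the distance from $u$ to $x$ in $G_U$, and suppose that $\Delta=d(v)>0$.

For each radius $r\in[0,\Delta)$ we define a *cut* $F_r$ with *sides* $S_r$ and $T_r$. In both versions, $S_r=\{x\in U: d(x)\le r\}$.

- In the edge version, $T_r=U\setminus S_r$, and $F_r$ consists of the edges from $S_r$ to $T_r$.
- In the vertex version, $T_r=\{x\in U: d(x)-\ell(x)>r\}$, and $F_r=U\setminus(S_r\cup T_r)$.

We use three properties of these cuts.

**(a)** $u\notin T_r$ and $v\notin S_r$, and after $F_r$ is removed no edge leads from $S_r$ to $T_r$.

**(b)** The radii $r$ for which a given element $e$ lies in $F_r$ form an interval of length at most $\ell(e)$.

**(c)** As $r$ increases, $S_r$ grows and $T_r$ shrinks. No element of $F_r$ is an element of either side.

These follow from the definitions and the triangle inequality. In the edge version, an edge $(x,y)$ is in $F_r$ when $d(x)\le r<d(y)$, and $d(y)\le d(x)+\ell(x,y)$. (Write an undirected edge with $d(x)\le d(y)$.) In the vertex version, $x$ is in $F_r$ when $d(x)-\ell(x)\le r<d(x)$. There $d(u)=\ell(u)$, and $d(y)-\ell(y)\le d(x)$ for every edge $(x,y)$.

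**The cut rule.** Partition $[0,\Delta)$, from left to right, into half-open intervals called *shells*,

$$I_{-J},\dots,I_{-1},\ I_1,\dots,I_J,\qquad\text{where } I_i \text{ has length } \frac{\Delta}{2h|i|}.$$

Choose an index $j$ and a radius $r\in I_j$ that minimize $2^{|j|}\,c(F_r)$. Write $F,S,T$ for $F_r,S_r,T_r$.

The rule takes polynomial time. It suffices to try the left endpoints of the shells and the values $d(x)$, together with the values $d(x)-\ell(x)$ in the vertex version.

**Theorem 2:** For all positive integers $s,t$ with $s+t\le2^J$, the chosen cut satisfies

$$\frac{\Delta\,c(F)}{8h}\ \le\ \mathsf{vol}(U)\log(s+t)-\mathsf{vol}(S)\log s-\mathsf{vol}(T)\log t .$$

**Proof:** Let $D$ denote the right hand side, and put $n=s+t$ and $p=\Delta\,c(F)/(2h)$. We must show that $D\ge p/4$. Define

$$A=\mathsf{vol}(U)-\mathsf{vol}(T),\qquad B=\mathsf{vol}(U)-\mathsf{vol}(S).$$

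The sides are disjoint, so $\mathsf{vol}(S)\le A$. Using this and $t\le n$ gives the first inequality below, and the second is symmetric:

$$D\ge A\log\frac ns,\qquad D\ge B\log\frac nt. \tag{2}$$

The choice of $r$ enters only through the next lemma, which is proved afterwards.

**Lemma 3:** For every shell $I_i$, the elements that occur in the cuts $F_{r'}$ with $r'\in I_i$ have total volume at least $2^{|j|-|i|}\,p/|i|$.

Suppose that $j>0$. The shell $I_{-1}$ lies to the left of $r$, so by (c) none of the elements in its cuts is an element of $T$. If $j<J$, then $I_{j+1}$ lies to the right of $r$, so none of the elements in its cuts is an element of $S$. Lemma 3 therefore gives

$$A\ge2^{j-1}p,\qquad\text{and}\qquad B\ge\frac{p}{2(j+1)}\quad\text{if } j<J.$$

If $t/n\ge2^{-j}$, then $\log(n/s)=-\log(1-t/n)\ge t/n\ge2^{-j}$. The first inequality in (2) gives $D\ge p/2$.

Otherwise $2^j<n/t\le2^J$, so $j<J$ and $\log(n/t)>j$. The second inequality in (2) gives $D\ge \frac{jp}{2(j+1)}\ge p/4$.

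For $j<0$, exchange the roles of the two sides and use the shells $I_1$ and $I_{j-1}$. □

**Proof of Lemma 3:** By minimality, $c(F_{r'})\ge2^{|j|-|i|}c(F)$ for every $r'\in I_i$. Hence

$$\int_{I_i}c(F_{r'})\,dr'\ \ge\ \frac{\Delta}{2h|i|}\cdot 2^{|j|-|i|}c(F)\ =\ \frac{2^{|j|-|i|}\,p}{|i|}.$$

By (b), each element $e$ occurring in these cuts contributes at most $c(e)\ell(e)$ to the integral. □

## 4 The generic algorithm

Take $J$ as in Theorem 1. The algorithm maintains a family of disjoint vertex sets called *pieces*, which are initially the components of $G$. While some piece $U$ is non-trivial, it does the following.

1. Choose distinct terminals $u,v\in U$ that maximize the distance $\Delta$ from $u$ to $v$ in $G_U$. By the diameter guarantee, $\Delta\ge\mathsf{scaler}(H_U)$.
2. Apply the cut rule to obtain $F,S,T$, and replace $U$ by the components of $G_U-F$.

By (a), each new piece lies in $S$ or in $T$, and none contains both $u$ and $v$. Partition the terminals according to their pieces, placing each deleted terminal in a class of its own. Every cut strictly refines this partition, so there are fewer than $k$ cuts whenever any is made. Thus the algorithm runs in polynomial time.

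Call $\mathsf{scaler}(H_U)\,c(F)$ the *price* of a cut. By the divide-and-conquer assumption, the algorithm yields a solution whose cost is at most the sum of the prices. The initial split into components is free, since it removes nothing.

**Lemma 4:** If $m\le2^J-1$ and the algorithm makes at least $m$ cuts, then the first $m$ cuts have total price at most $8Jh\tau$.

**Proof:** Stop the run after $m$ cuts. For $X\subseteq V$, let $n(X)$ be one plus the number of these cuts that were applied to pieces contained in $X$. Then $n(\cdot)$ is monotone and $1\le n(X)\le2^J$. If a piece $U$ was cut with sides $S$ and $T$, then every other piece inside $U$ lies in exactly one side, and so

$$n(U)=n(S)+n(T).$$

Now replay the run with the potential

$$\Phi=\sum_{\text{current pieces } U}\mathsf{vol}(U)\log n(U).$$

Initially $\Phi\le J\tau$, and $\Phi$ is never negative. When $U$ is cut, the pieces that replace it contribute at most $\mathsf{vol}(S)\log n(S)+\mathsf{vol}(T)\log n(T)$. By Theorem 2 with $s=n(S)$ and $t=n(T)$, the potential drops by at least $\Delta\,c(F)/(8h)$. This is at least the price of the cut divided by $8h$. Summing over the $m$ cuts proves the lemma. □

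**Proof of Theorem 1:** We claim that the algorithm makes at most $2^J-1$ cuts. If $2^J\ge k$, this follows from the count above.

Otherwise, (1) gives $2^J-1>8Jh\tau$. Pieces are connected, so by (a) every cut is non-empty. Capacities and scalers are at least 1, so every price is at least 1. If the algorithm made $2^J-1$ or more cuts, Lemma 4 would give $2^J-1\le8Jh\tau$, a contradiction.

Lemma 4 therefore covers the whole run, and the cost is at most $8Jh_J\tau$. The first condition in (1) shows that $J=O(\log k)$. Since $h_J\le J$, the second holds as soon as $2^J>8J^2\tau+1$, which shows that $J=O(\log\tau)$. Finally, $h_J=O(\log J)$, and $\tau$ is at most the optimal cost. □
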